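\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\SE}{\mathrm{SE}}
\DeclareMathOperator{\row}{row}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Short Proofs for Solving and Tracking\\ Streaming Linear Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a linear inverse problem arrives as a stream of random blocks of equations,
it can be solved by projecting onto one block at a time. Pritchard and Patel
proved that every moment of the error and of the residual of such a solver
converges to zero, with a geometric bound along a sequence of stopping times.
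Their proof uses a determinant inequality and a negative binomial comparison,
and a later analysis of the error's even moments uses Kronecker powers. In this
work, we prove the whole theorem from Pythagoras' identity and the compactness
of the unit sphere. The argument covers moments of every positive real order and
gives a geometric rate at every iteration. We also give short proofs of their
two theorems on tracking the residual, and we remove a logarithmic factor from
each.
\end{abstract}

\section{Introduction}\label{sec:intro}

In tomography, collocation and other large-scale applications, a linear system
can often be read only a few equations at a time. Pritchard and Patel \cite{PP}
model this situation by a random stream
$\{(\tilde A_k,\tilde b_k):k\in\mathbb N\}\subset\mathbb R^{p\times n}\times\mathbb R^p$
with two properties.

\begin{assumption}\label{as:consistent}
The solution set
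$\mathcal H=\{x\in\mathbb R^n:\pr(\tilde A_1x=\tilde b_1)=1\}$ is nonempty.
\end{assumption}

\begin{assumption}\label{as:iid}
The pairs $(\tilde A_k,\tilde b_k)$ are independent and identically distributed.
\end{assumption}

A Generalized Block Randomized Kaczmarz (GBRK) method solves this problem by
projecting its iterate onto the solutions of each new block. The central
convergence result, \cite[Theorem 3]{PP}, says that all moments of the error and
of the residual tend to zero when the squared residuals are sub-Exponential. It
also says that the moments of the error decay geometrically along the successive
times at which the observed rows span the row space of the problem.

However, the existing arguments use more machinery than the result needs. The
proof in \cite{PP} obtains a contraction from an extension \cite{PJM} of Meany's
determinant inequality \cite{Meany}. It then controls the spanning times through
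a sub-Exponential tail bound and a comparison with a negative binomial
distribution. Anderson, Collins, Haddock, Lok and Rebrova
\cite[Theorem 2.1]{ACHLR} give the simplest later analysis that we know of. They
lift the error to a tensor power and bound its even moments using the norm of an
expected Kronecker power. Showing that this norm is below one takes a further
argument \cite[Remark 3]{ACHLR}, and their theorem does not address the stream's
residuals or the spanning times.

In this work, we derive all of \cite[Theorem 3]{PP} from one fact:
\emph{an orthogonal projection strictly shortens every vector that it moves}.
Averaged over one step, this fact contracts every moment. Applied along a
trajectory, it identifies the first spanning time as the first time at which the
product of the projections has norm below one, so the moment bound controls the
spanning times too (see Section~\ref{sec:moments}). The proof uses no
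determinants, tensor powers or comparison distribution, and its rate is at least
as good as the upper rate of \cite[Theorem 2.1]{ACHLR}. We then obtain stronger
forms of the two tracking results, \cite[Theorems 4 and 5]{PP}, from a single
estimate for weighted sums (see Sections~\ref{sec:rho} and~\ref{sec:iota}).

\begin{remark}
Our ingredients have earlier sources. Iterating a one-step bound in expectation
is the method of Strohmer and Vershynin \cite{SV}, which was extended to the
second moment of block methods in \cite{GR,RT}. For single rows, the constant in
Lemma~\ref{lem:step} is, up to normalization, the Kaczmarz bound of Chen and
Powell \cite{CP}, who derive moment estimates from it in the same way. That a
product of projections preserves a vector's length only if every factor fixes
the vector is classical (see \cite{Halperin}). Lemma~\ref{lem:weighted} is
Azuma's argument \cite{Azuma} in its sub-Exponential form
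\cite[Theorem 2.19]{Wainwright}, and the use of the hyperbolic cosine of a norm
follows Pinelis \cite{Pinelis}. Our contribution is to show that these
elementary ideas suffice for the theorems of \cite{PP}. None of the cited
results is assumed below.
\end{remark}

\section{Notation}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and
$\|y\|_B=\|B^{1/2}y\|$ for a symmetric positive definite matrix $B$. The
restriction of a matrix $T$ to a subspace $\R$ is $T|_{\R}$. The first $k$
observations generate the $\sigma$-algebra $\F_k$. We set $c/0=\infty$ for
$c>0$, and relations between random variables hold with probability one.

\section{Problem Formulation \& Estimators}\label{sec:formulation}

Here, we recall the solver, the model for its residuals and the estimators
studied in \cite{PP}.

\subsection{The Solver}

From a fixed $x_0\in\mathbb R^n$, the GBRK method computes
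\begin{equation}\label{eq:gbrk}
\tilde r_k=\tilde A_kx_{k-1}-\tilde b_k,\qquad
x_k=x_{k-1}-B^{-1}\tilde A_k^\top(\tilde A_kB^{-1}\tilde A_k^\top)^\dagger\tilde r_k .
\end{equation}
Its target, $x^*$, is the orthogonal projection of $x_0$ onto the affine space
$\mathcal H$, taken in the inner product defined by $B$.

\subsection{The Sub-Exponential Model}

\begin{definition}\label{def:se}
For a centered random variable $Y$, we write $Y\sim\SE(\sigma,\omega)$ if
$\ex[e^{tY}]\le e^{t^2\sigma^2/2}$ whenever $|t|<1/\omega$.
\end{definition}

For $u>0$ and $0\le t<\min\{u/\sigma^2,1/\omega\}$, Markov's inequality gives
$\pr(Y>u)\le e^{t^2\sigma^2/2-tu}\le e^{-tu/2}$. Letting $t$ increase to the end
of its range, we get
\begin{equation}\label{eq:tail}
\pr(Y>u)\le\exp\left(-\min\left\{\frac{u^2}{2\sigma^2},\frac{u}{2\omega}\right\}\right),
\end{equation}
and the same holds for $-Y$. Both descriptions appear in
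\cite[Definition 1]{PP}. Recovering the first from the second can change the
parameters, so we fix Definition~\ref{def:se}, which is the form used in the
proof of \cite[Theorem 4]{PP}.

\begin{assumption}\label{as:se}
There are $\sigma,\omega\ge0$ such that, for each $x\in\mathbb R^n$, the mean
$m(x)=\ex\|\tilde A_1x-\tilde b_1\|^2$ is finite and
$\|\tilde A_1x-\tilde b_1\|^2-m(x)\sim\SE(\sigma m(x),\omega m(x))$.
\end{assumption}

In Section~\ref{sec:moments}, this assumption serves only to give
$\|\tilde A_1x-\tilde b_1\|$ finite moments of all orders, which it does under
either description.

\subsection{The Estimators}

For a fixed window width $\lambda\le k$, let $J=\{k-\lambda+1,\dots,k\}$ and
$m_i=\ex[\|\tilde r_i\|^2\mid\F_{i-1}]=m(x_{i-1})$. The tracked quantity, its
estimator and the estimator of the squared scale are
\[
\rho_k^\lambda=\frac1\lambda\sum_{i\in J}m_i,\qquad
\hat\rho_k^\lambda=\frac1\lambda\sum_{i\in J}\|\tilde r_i\|^2,\qquad
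\hat\iota_k^\lambda=\frac1\lambda\sum_{i\in J}\|\tilde r_i\|^4 .
\]

\section{Convergence of the Solver and Accuracy of the Estimators}

We first prove the convergence theorem. We then bound the deviations of
$\hat\rho_k^\lambda$, and we finish with the relative error of
$\hat\iota_k^\lambda$.

\subsection{Convergence of the Moments}\label{sec:moments}

We will write the error as a product of projections, contract it over one step,
and read off the behavior of the spanning times.
Assumptions~\ref{as:consistent} and~\ref{as:iid} are in force throughout.

\paragraph{Change of Variables.}
Let $C_k=\tilde A_kB^{-1/2}$ and $\beta_k=B^{1/2}(x_k-x^*)$. The matrix
$P_k=C_k^\top(C_kC_k^\top)^\dagger C_k$ is the orthogonal projection onto
$\row(C_k)$. Since $\tilde b_k=\tilde A_kx^*$, the update \eqref{eq:gbrk} reads
\begin{equation}\label{eq:product}
\tilde r_k=C_k\beta_{k-1},\qquad \beta_k=T_k\beta_0,\qquad
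T_k=(I-P_k)\cdots(I-P_1),\qquad T_0=I.
\end{equation}
Let $\mathcal N=\{v:\pr(C_1v=0)=1\}$ and $\R=\mathcal N^\perp$. Because
$\mathcal H=x^*+B^{-1/2}\mathcal N$, the choice of $x^*$ gives $\beta_0\in\R$.
With probability one, every $C_k$ annihilates a fixed basis of $\mathcal N$.
Hence $\row(C_k)\subset\R$, and $I-P_k$ maps $\R$ into itself. If $\R=\{0\}$,
all errors and residuals vanish, so we suppose that $r=\dim\R\ge1$.

\paragraph{Contraction in One Step.}
The fact announced in the introduction is Pythagoras' identity,
\begin{equation}\label{eq:pyth}
\|(I-P_k)v\|^2=\|v\|^2-\|P_kv\|^2 .
\end{equation}

\begin{lemma}\label{lem:step}
For real $d>0$, let $c_d=\sup\{\ex\|(I-P_1)v\|^d: v\in\R,\ \|v\|=1\}$. Then
$c_d<1$, and $\ex\|T_kv\|^d\le c_d^k\|v\|^d$ for all $v\in\R$ and $k\ge0$.
\end{lemma}

\begin{proof}
A unit vector $v\in\R$ is not in $\mathcal N$, so $P_1v\ne0$ with positive
probability. By \eqref{eq:pyth}, $\ex\|(I-P_1)v\|^d<1$. This expectation is
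continuous in $v$ by bounded convergence, so its supremum over the unit sphere
of $\R$ is attained, and $c_d<1$. For any $v\in\R$, the vector $T_{k-1}v$ lies
in $\R$ and is independent of $P_k$. Therefore,
$\ex\|T_kv\|^d\le c_d\,\ex\|T_{k-1}v\|^d$.
\end{proof}

\paragraph{The Spanning Times.}
As in \cite{PP}, let $\tau_0=0$, and let $\tau_\ell$ be the first
$k>\tau_{\ell-1}$ for which
\[
\row(C_{\tau_{\ell-1}+1})+\cdots+\row(C_k)=\R .
\]
The contraction factor between two consecutive spanning times is
\begin{equation}\label{eq:gamma}
\gamma_\ell=\big\|(I-P_{\tau_\ell})\cdots(I-P_{\tau_{\ell-1}+1})|_{\R}\big\| .
\end{equation}

\begin{lemma}\label{lem:times}
With probability one, every $\tau_\ell$ is finite and every $\gamma_\ell<1$.
Moreover, the $\gamma_\ell$ are independent and identically distributed.
\end{lemma}

\begin{proof}
By \eqref{eq:pyth}, $\|T_kv\|=\|v\|$ exactly when each factor of $T_k$ in turn
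fixes $v$, that is, when $v\perp\row(C_1)+\cdots+\row(C_k)$. Since an operator
norm on $\R$ is attained,
\[
\tau_1>k\quad\Longleftrightarrow\quad\|T_k|_{\R}\|=1 .
\]
Thus $\gamma_1<1$ whenever $\tau_1$ is finite. For an orthonormal basis
$v_1,\dots,v_r$ of $\R$, the same equivalence and Lemma~\ref{lem:step} give
\[
\pr(\tau_1>k)\le\ex\|T_k|_{\R}\|^2\le\sum_{j=1}^r\ex\|T_kv_j\|^2\le r\,c_2^k\to0 .
\]
Finally, the first $j$ observations determine the event $\{\tau_1=j\}$ and the
value of $\gamma_1$ on it, while the later observations form an independent copy
of the stream. Summing over $j$ shows that the stream after $\tau_1$ is a copy
of the original and is independent of $\gamma_1$. Its contraction factors are
$\gamma_2,\gamma_3,\dots$, so induction completes the proof.
\end{proof}

\paragraph{The Convergence Theorem.}
The two lemmas give \cite[Theorem 3]{PP} in the following stronger form.

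\begin{theorem}\label{thm:moments}
Under Assumptions~\ref{as:consistent} and~\ref{as:iid}, for every real $d>0$ and
all $k,\ell\ge0$,
\begin{align}
\ex\|x_k-x^*\|_B^d&\le c_d^k\,\|x_0-x^*\|_B^d,\label{eq:error}\\
\ex\|x_{\tau_\ell}-x^*\|_B^d&\le\ex[\gamma_1^d]^\ell\,\|x_0-x^*\|_B^d,\label{eq:stopped}
\end{align}
where $c_d<1$ and $\ex[\gamma_1^d]<1$. If Assumption~\ref{as:se} also holds,
then $\ex\|C_1\|^d<\infty$ and
\begin{equation}\label{eq:residual}
\ex\|\tilde A_{k+1}x_k-\tilde b_{k+1}\|^d\le\ex[\|C_1\|^d]\,c_d^k\,\|x_0-x^*\|_B^d .
\end{equation}
In particular, all moments of the error and of the residual then tend to zero.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:error} is Lemma~\ref{lem:step} with $v=\beta_0$. By
\eqref{eq:gamma}, $\|\beta_{\tau_\ell}\|\le\gamma_1\cdots\gamma_\ell\|\beta_0\|$,
so Lemma~\ref{lem:times} gives \eqref{eq:stopped} and $\ex[\gamma_1^d]<1$. For
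each standard basis vector $e_j$, Assumption~\ref{as:se} at $x=x^*+B^{-1/2}e_j$
shows that $\|C_1e_j\|$ has finite moments of all orders. Hence, so does
$\|C_1\|\le\sum_j\|C_1e_j\|$. Now \eqref{eq:residual} follows from
\eqref{eq:error}, because $\|\tilde r_{k+1}\|\le\|C_{k+1}\|\,\|\beta_k\|$ and
the two factors are independent.
\end{proof}

\begin{remark}
The shorter proof loses nothing in the constants. In \cite{PP}, the symbol
$\gamma_1$ denotes an upper bound on the norm \eqref{eq:gamma}, and
\eqref{eq:stopped} remains true for any such bound. For completeness,
Appendix~\ref{app:det} verifies the particular bound used there. Also, for
$q\in\mathbb N$,
\[
\ex\|(I-P_1)v\|^{2q}
=\big\langle\ex[(I-P_1)^{\otimes q}]\,v^{\otimes q},v^{\otimes q}\big\rangle .
\]
So $c_{2q}$ is at most the norm of $\ex[(I-P_1)^{\otimes q}]$ on
$\R^{\otimes q}$, which is the upper rate that \cite[Theorem 2.1]{ACHLR} gives
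in this setting.
\end{remark}

\subsection{Distribution of the Moving Average}\label{sec:rho}

From here on, Assumptions~\ref{as:consistent}--\ref{as:se} all hold. Fix
$k\ge\lambda$, let $D_i=\|\tilde r_i\|^2-m_i$, and take the scale used in
\cite{PP},
\[
M=M_{k-\lambda}=\ex[\|C_1\|^2]\,\|x_{k-\lambda-1}-x^*\|_B^2,
\]
where $x_{-1}=x_0$. Given $\F_{k-\lambda}$, this scale is a constant. Since
$\|\beta_i\|$ is nonincreasing by \eqref{eq:pyth},
\begin{equation}\label{eq:mM}
0\le m_i\le\ex[\|C_1\|^2]\,\|\beta_{i-1}\|^2\le M\qquad(i\in J).
\end{equation}
Both tracking theorems come from the next estimate.

\begin{lemma}\label{lem:weighted}
For $i\in J$, let $w_i\in[-1,1]$ be $\F_{i-1}$-measurable. Then, given
$\F_{k-\lambda}$,
\[
\sum_{i\in J}w_iD_i\sim\SE(\sigma M\sqrt\lambda,\ \omega M).
\]
\end{lemma}

\begin{proof}
Let $|t|<1/(\omega M)$. The $i$th observation is independent of $\F_{i-1}$, so
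Assumption~\ref{as:se} at $x=x_{i-1}$ and \eqref{eq:mM} give
$\ex[e^{tw_iD_i}\mid\F_{i-1}]\le e^{t^2\sigma^2M^2/2}$. Applying this bound for
$i=k,k-1,\dots,k-\lambda+1$ in turn yields
\[
\ex\Big[\exp\Big(t\sum_{i\in J}w_iD_i\Big)\,\Big|\,\F_{k-\lambda}\Big]
\le e^{\lambda t^2\sigma^2M^2/2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:rho}
Given $\F_{k-\lambda}$,
\[
\hat\rho_k^\lambda-\rho_k^\lambda\sim
\SE\left(\frac{\sigma M}{\sqrt\lambda},\frac{\omega M}{\lambda}\right).
\]
Moreover, for fixed $\lambda$, $\hat\rho_k^\lambda-\rho_k^\lambda\to0$ in
probability as $k\to\infty$.
\end{theorem}

\begin{proof}
Take $w_i=1$ in Lemma~\ref{lem:weighted} and divide by $\lambda$. For the limit,
$\ex|\hat\rho_k^\lambda-\rho_k^\lambda|\le2\,\ex\hat\rho_k^\lambda\to0$ by
\eqref{eq:residual}.
\end{proof}

This implies \cite[Theorem 4]{PP}, whose first parameter is larger by the factor
$\sqrt{1+\log\lambda}$. By \eqref{eq:tail}, it also shows that, for
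$\alpha\in(0,1)$, the interval
\[
\hat\rho_k^\lambda\pm
M\max\left\{\sigma\sqrt{\frac{2\log(2/\alpha)}{\lambda}},\
\frac{2\omega\log(2/\alpha)}{\lambda}\right\}
\]
contains $\rho_k^\lambda$ with probability at least $1-\alpha$.

\subsection{Estimating the Scale}\label{sec:iota}

Because $M$ is unknown, the algorithm of \cite{PP} replaces $M^2$ with
$\hat\iota_k^\lambda$. To compare the two, we need a bound on
$N=(\sum_{i\in J}D_i^2)^{1/2}$, which we get by using signs as weights.

\begin{lemma}\label{lem:norm}
For $0\le t<1/(\omega M)$, we have
$\ex[e^{tN}\mid\F_{k-\lambda}]\le2e^{\lambda t^2\sigma^2M^2/2}$.
\end{lemma}

\begin{proof}
The average of $(\sum_i\varepsilon_iD_i)^2$ over $\varepsilon\in\{-1,1\}^J$ is
$N^2$. The function $z\mapsto\cosh(t\sqrt z)$ is convex on $[0,\infty)$, since
its power series has nonnegative coefficients. By Jensen's inequality and the
symmetry $\varepsilon\mapsto-\varepsilon$,
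\[
\tfrac12e^{tN}\le\cosh(tN)
\le2^{-\lambda}\sum_\varepsilon\cosh\Big(t\sum_i\varepsilon_iD_i\Big)
=2^{-\lambda}\sum_\varepsilon\exp\Big(t\sum_i\varepsilon_iD_i\Big).
\]
Apply Lemma~\ref{lem:weighted} to each term.
\end{proof}

\begin{theorem}\label{thm:iota}
Let $\delta>0$ and $u=\delta\lambda/(2+\sqrt{\delta\lambda})$. On the event
$\{M>0\}$,
\[
\pr\left(\left|\frac{M^2-\hat\iota_k^\lambda}{M^2}\right|>1+\delta
\,\middle|\,\F_{k-\lambda}\right)
\le\min\{3,1+\lambda\}\,
\exp\left(-\min\left\{\frac{u^2}{2\lambda\sigma^2},\frac{u}{2\omega}\right\}\right).
\]
\end{theorem}

\begin{proof}
Let $S=\sum_{i\in J}(m_i/M)D_i$. Since $u\le\sqrt{\delta\lambda}$, we have
$2u+u^2\le\delta\lambda$. If $S\le uM$ and $N\le uM$, then \eqref{eq:mM} gives
\[
0\le\lambda\hat\iota_k^\lambda=\sum_{i\in J}(m_i+D_i)^2
\le\lambda M^2+2MS+N^2\le(1+\delta)\lambda M^2 .
\]
So the event in the theorem requires $S>uM$ or $N>uM$. Let $\theta$ denote the
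exponential in the statement. By Lemma~\ref{lem:weighted} and \eqref{eq:tail},
the first possibility has conditional probability at most $\theta$. By
Lemma~\ref{lem:norm} and the same use of Markov's inequality, the second has
conditional probability at most $2\theta$. This gives $3\theta$ in all cases.
When $\lambda=1$, we have $S\le N$, which gives $2\theta$.
\end{proof}

Replacing the prefactor with $1+\lambda$, and $\sigma^2$ with
$\sigma^2(1+\log\lambda)$, weakens this bound to \cite[Theorem 5]{PP}. Like that
theorem, it limits only how far $\hat\iota_k^\lambda$ can exceed $M^2$. It does
not by itself guarantee the coverage of the plug-in interval.

\section{Conclusion}

To simplify the theory of streaming Kaczmarz solvers, we derived the convergence
of all moments, including the bound along the spanning times, from Pythagoras'
identity and compactness. The proof gives a geometric rate at every iteration,
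and it shows that the statements about the error need no tail assumption. We
also obtained both tracking theorems from one estimate for weighted sums,
without the logarithmic loss in the window width.

\appendix
\section{Comparison with the Determinant Factor}\label{app:det}

No proof above depends on this appendix. Its purpose is to check directly that
our $\gamma_1$ is no larger than the factor that \cite{PP} takes from
\cite{PJM,Meany}. Identify $\R$ with $\mathbb R^r$ through an orthonormal basis.
List orthonormal bases of $\row(C_1),\dots,\row(C_{\tau_1})$, in order, as
$q_1,\dots,q_s$. The factor in question is $(1-\min_W\det(W^\top W))^{1/2}$,
where the columns of $W$ range over the bases of $\R$ chosen from this list.

Let $U_0=I$ and $U_j=(I-q_jq_j^\top)U_{j-1}$, so that $U_s=T_{\tau_1}|_{\R}$.
The vectors $g_j=U_{j-1}^\top q_j$, which form the auxiliary sequence of
Kwapie\'n and Mycielski \cite{KM}, satisfy
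\[
g_j-q_j\in\operatorname{span}\{q_1,\dots,q_{j-1}\},\qquad
U_{j-1}^\top U_{j-1}-U_j^\top U_j=g_jg_j^\top .
\]
Keep the $r$ indices $j$ for which $q_j$ is outside the span of its
predecessors, and let $W$ and $G$ have the corresponding $q_j$ and $g_j$ as
columns. The first relation gives $\det G=\det W$. Summing the second gives
$GG^\top\preceq I-U_s^\top U_s\preceq I$. The eigenvalues of $GG^\top$ therefore
lie in $[0,1]$, and the smallest is at least their product. Hence,
\[
1-\gamma_1^2\ge\lambda_{\min}(GG^\top)\ge\det(GG^\top)=\det(W^\top W),
\]
which proves the comparison.

\end{document}
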